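\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\g}{\mathbf{g}}

\begin{document}

\title{A Short Proof of the Approximation Guarantees for Matrix-based R\'enyi's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix-based R\'enyi's entropy of fractional order $\alpha$ can be estimated by applying a Gaussian trace estimator to a truncated Taylor or Chebyshev series. Gong, Dong, Yu and Dong gave explicit degrees for both series, for full-rank and for rank-deficient kernel matrices. We derive all four degrees, with the same constants, sample size and error bound, from one elementary inequality. The coefficients of both series are Beta integrals, and under the integral sign the omitted terms form a geometric series. One of the four published claims is false for small orders: the rank-deficient Taylor guarantee holds if and only if $|\sin\pi\alpha|/\alpha\le 3-1/\sqrt2$, that is, $\alpha\ge0.4236\ldots$. We prove it in this whole range. Below it we give a counterexample and a corrected degree.
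\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{ntropy} is hard to estimate from high-dimensional data when a density has to be estimated first. The matrix-based R\'enyi's entropy \cite{giraldo} avoids that step, since it depends only on $\tr(G^\alpha)$ for a normalized kernel matrix $G$. To avoid diagonalizing $G$ as well, one can replace $G^\alpha$ by a polynomial in $G$ and estimate the trace with random vectors \cite{avron}. Kontopoulou et al.\ \cite{konto} analyzed this scheme for the von Neumann entropy. Gong, Dong, Yu and Dong \cite{gong} did so for R\'enyi's entropy, and later work \cite{dong} obtained order-of-magnitude bounds for a variance-reduced version.

Our subject is the main fractional-order guarantee of \cite{gong}, namely its Theorem~2 for the Taylor series, together with the companion Theorem~3 for the Chebyshev series. Their proofs estimate each coefficient by a Gamma-ratio inequality from \cite{das}, which has two parameter ranges. They then sum the omitted terms in three ways. The full-rank Taylor case uses monotonicity of the coefficients and a geometric majorant. The rank-deficient Taylor case uses a rearrangement based on Pascal's rule. The Chebyshev case uses a second coefficient estimate and the integral test.

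We sum first and estimate afterwards. The sum can be evaluated exactly, and the only inequality then needed is $1-e^{-v}\le v\le e^v-1$. The ingredients are classical. For $0<\alpha<1$, our starting formula for the Taylor coefficients says that Sibuya's distribution is a Beta mixture of geometric laws \cite{sibuya,devroye}. Benzi, Rinelli and Simunec \cite{benzi} likewise bound a polynomial approximation error, for $x\ln x$, under an integral sign. Liu, Wang and Li \cite{liu} obtain exact Chebyshev coefficients and optimal rates for power singularities by fractional calculus. The estimators, and the split of their error into sampling and truncation parts, are those of \cite{gong}. This note contributes the following:
\begin{itemize}
\item One inequality (Lemma~\ref{lem:tail}) replaces the Gamma-ratio inequality and all three summation arguments. No lemma of \cite{gong} is assumed, and the concentration bound is proved as well.
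\item We determine the orders $\alpha$ for which the rank-deficient Taylor guarantee of \cite{gong} is true, and correct its degree for the others.
\end{itemize}
The Lanczos bound of \cite{gong}, which specializes a theorem of \cite{ubaru}, and its block low-rank method are separate results and are not treated here.

\section{Preliminaries}
\begin{definition}[\cite{giraldo}]
Let $K$ be the $n\times n$ Gram matrix of an infinitely divisible positive kernel, and let $G_{ij}=K_{ij}/(n\sqrt{K_{ii}K_{jj}})$. The matrix-based R\'enyi's entropy of order $\alpha$ is
\[
S_\alpha(G)=\frac1{1-\alpha}\log_2\tr(G^\alpha).
\]
\end{definition}

Our upper bounds use only that $G$ is nonzero and positive semi-definite (PSD). Write $\lambda_{\max},\lambda_{\min}$ for its extreme eigenvalues and $\kappa=\lambda_{\max}/\lambda_{\min}$. The matrix $A=G/\lambda_{\max}$ has eigenvalues $x_1,\dots,x_n\in[0,1]$, one of which equals $1$. Hence
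\[
Z:=\tr(A^\alpha)\ge1 .
\]
Throughout, $\alpha>0$ is not an integer, $0<\epsilon<1/3$, $0<\delta<1$, and
\[
s=\bigl\lceil 8\ln(2/\delta)/\epsilon^2\bigr\rceil,\qquad
\tau=\epsilon/\sqrt2,\qquad \sigma=|\sin\pi\alpha|,\qquad b_*=3-1/\sqrt2 .
\]
The ratio $\sigma/\alpha$ decreases from $\pi$ to $0$ on $(0,1)$ and is less than $1$ for $\alpha>1$. So $\sigma/\alpha\le b_*$ exactly when $\alpha\ge\alpha_*$, where $\alpha_*=0.4236\ldots$ solves $\sin\pi\alpha=b_*\alpha$.

Binomial coefficients with real arguments are $\binom az=\frac{\Gamma(a+1)}{\Gamma(z+1)\Gamma(a-z+1)}$. We use Euler's reflection formula and Beta integral \cite[5.5.3, 5.12.1]{dlmf}: for $a>0$ and non-integer $z>0$,
\begin{equation}\label{eq:euler}
\Gamma(z)\Gamma(1-z)=\frac{\pi}{\sin\pi z},\qquad
\frac{\Gamma(a+1)\Gamma(z)}{\Gamma(a+z+1)}=\int_0^\infty(1-e^{-v})^ae^{-zv}\dif v .
\end{equation}

\section{Approximating Matrix-based R\'enyi's Entropy: A Beta Integral Approach}
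We first reduce the guarantee to a bound on the truncation error, and then bound that error for each series.

\subsection{Randomized Approximation}
Algorithm~\ref{alg} describes both estimators of \cite{gong}, which differ only in the polynomial $p$. As in the proofs there, $\lambda_{\max}$ is taken to be known exactly.

\begin{algorithm}[h]
\caption{Entropy estimation with a polynomial $p$ \cite{gong}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $G$, $\lambda_{\max}$, $\alpha$, $s$ and $p$.
\STATE Draw independent $\g_1,\dots,\g_s\sim N(0,I_n)$, and write $Q(B)=\frac1s\sum_{i=1}^s\g_i^\top B\g_i$.
\STATE \textbf{Return:} $\tilde S_\alpha(G)=\frac1{1-\alpha}\log_2\bigl(\lambda_{\max}^\alpha\,Q(p(A))\bigr)$.
\end{algorithmic}
\end{algorithm}

The guarantee to be proved is
\begin{equation}\label{eq:goal}
\mathbb P\left\{\bigl|S_\alpha(G)-\tilde S_\alpha(G)\bigr|\le\left|\frac{\log_2(1-3\epsilon)}{1-\alpha}\right|\right\}\ge1-\delta .
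\end{equation}
The event in \eqref{eq:goal} says that $1-3\epsilon\le Q(p(A))/Z\le(1-3\epsilon)^{-1}$. Sampling is handled by the standard Chernoff argument for Gaussian quadratic forms \cite{laurent,cortinovis}, which we include for completeness.

\begin{lemma}\label{lem:sample}
Let $B$ be symmetric with eigenvalues $\mu_j$, and let $\|B\|_*=\sum_j|\mu_j|$. With probability at least $1-\delta$,
\[
|Q(B)-\tr B|\le(e^\tau-1)\|B\|_* .
\]
\end{lemma}
\begin{proof}
We may assume $\|B\|_*=1$. In an eigenbasis, $sQ(B)=\sum_j\mu_jX_j$ with independent $X_j\sim\chi^2_s$. So for $t=1-e^{-\tau}$,
\[
\frac2s\ln\mathbb E\,e^{st(Q(B)-\tr B)/2}
=\sum_j\bigl(-\ln(1-t\mu_j)-t\mu_j\bigr)
=\sum_{k\ge2}\frac{t^k}{k}\sum_j\mu_j^k
\le\sum_{k\ge2}\frac{t^k}k=\tau-t .
\]
By Markov's inequality, $Q(B)-\tr B$ exceeds $e^\tau-1$ with probability at most $e^{-s(e^\tau-1-\tau)/2}\le e^{-s\tau^2/4}\le\delta/2$. The same holds for $-B$.
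\end{proof}

\begin{lemma}\label{lem:reduce}
Let $D=Z^{-1}\sum_j|p(x_j)-x_j^\alpha|$. If $D\le b_*\epsilon$ and $\tr p(A)\ge(1-\epsilon)Z$, then \eqref{eq:goal} holds. In particular, it holds if $D\le\epsilon$.
\end{lemma}
\begin{proof}
We have $\|p(A)\|_*\le(1+D)Z\le2Z$ and $e^\tau-1\le\tau/(1-\tau)\le\epsilon$. On the event of Lemma~\ref{lem:sample} for $B=p(A)$, therefore,
\[
(1-\epsilon)-2\epsilon\le Q(p(A))/Z\le e^\tau(1+D)\le e^{\tau+b_*\epsilon}=e^{3\epsilon}\le(1-3\epsilon)^{-1}.\qedhere
\]
\end{proof}

\subsection{Taylor Series Approximation}
The next lemma contains the whole truncation analysis, for both series.

\begin{lemma}\label{lem:tail}
For $a>0$, non-integer $u>0$ and $0\le x\le1$,
\begin{equation}\label{eq:tail}
\sum_{j\ge1}\left|\binom{a}{a+u+j}\right|(1-x)^{j-1}
=\frac{|\sin\pi u|}{\pi}\int_0^\infty\frac{(1-e^{-v})^ae^{-uv}}{e^v-1+x}\dif v
\le\frac{|\sin\pi u|\;\Gamma(a+1)}{\pi u^a\max\{a,ux\}} .
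\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:euler} with $z=u+j$,
\[
\left|\binom a{a+u+j}\right|=\frac{|\sin\pi u|}{\pi}\int_0^\infty(1-e^{-v})^ae^{-uv}e^{-jv}\dif v .
\]
All terms are nonnegative and $\sum_{j\ge1}e^{-jv}(1-x)^{j-1}=1/(e^v-1+x)$, which gives the equality. The integrand in \eqref{eq:tail} is at most $v^ae^{-uv}/(v+x)$. Dropping $x$ from this denominator bounds the integral by $\Gamma(a)/u^a$. Dropping $v$ instead, when $x>0$, bounds it by $\Gamma(a+1)/(xu^{a+1})$.
\end{proof}

Let $p_m(x)=\sum_{k=0}^m\binom\alpha k(x-1)^k$, let $W_0$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$, and put
\[
C=\frac{\Gamma(\alpha+1)}{\epsilon\pi},\qquad \beta=-\frac{\ln(1-1/\kappa)}{\alpha+1}.
\]
If $\kappa=1$, then $\beta$ is undefined, but $p_m(A)=A^\alpha=I_n$ and every degree works.

\begin{theorem}\label{th:taylor}
Algorithm~\ref{alg} with $p=p_m$ satisfies \eqref{eq:goal} in each of the following cases:
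\begin{itemize}
\item[(i)] $\lambda_{\min}>0$ and $m\ge\alpha+W_0\bigl(\kappa\beta C^{1/(\alpha+1)}\bigr)/\beta$;
\item[(ii)] $\lambda_{\min}=0$, $\alpha\ge\alpha_*$ and $m\ge\alpha+(nC)^{1/\alpha}$;
\item[(iii)] $\lambda_{\min}=0$ and $m\ge\alpha+(nC\sigma/\alpha)^{1/\alpha}$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $u=m-\alpha$. The binomial series and Lemma~\ref{lem:tail} with $a=\alpha$ give, for $0<x\le1$ and by continuity for $x=0$,
\begin{equation}\label{eq:taylor}
|p_m(x)-x^\alpha|\le\frac{\sigma\epsilon C\,(1-x)^{m+1}}{u^\alpha\max\{\alpha,ux\}} .
\end{equation}
We check the hypotheses of Lemma~\ref{lem:reduce}.

The condition in (i) says that $ue^{\beta u}\ge\kappa C^{1/(\alpha+1)}$, that is, $C(1-1/\kappa)^u\le(u/\kappa)^{\alpha+1}$. As $x_j\ge1/\kappa$ and $m+1\ge u$, it follows that $C(1-x_j)^{m+1}\le(ux_j)^{\alpha+1}$. So the error \eqref{eq:taylor} at $x_j$ is at most $\epsilon x_j^\alpha$, and $D\le\epsilon$.

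For the other cases, \eqref{eq:taylor} and $Z\ge1$ give $D\le n\sigma\epsilon C/(\alpha u^\alpha)$. In (iii) this is at most $\epsilon$. In (ii) it is at most $\sigma\epsilon/\alpha$, which is less than $\epsilon$ if $\alpha>1$. If $\alpha_*\le\alpha<1$, it is at most $b_*\epsilon$, and $\tr p_m(A)\ge Z$ because every omitted term $\binom\alpha k(x-1)^k$ is nonpositive.
\end{proof}

\begin{remark}
The least degrees allowed in (i) and (ii) are exactly those of \cite[Theorem~2]{gong}, where (ii) is stated for all $\alpha$. The proof there passes from $\Gamma(\alpha)$ to $\Gamma(\alpha+1)$, which needs $\alpha\ge1$. Part (iii) is a correction valid for every order. Since $\sigma/\alpha<\pi$, it also shows that deleting $\pi$ from the published rank-deficient degree is enough.
\end{remark}

\begin{remark}
The proof in \cite{gong} applies a trace bound for PSD matrices to $p_m(A)$. For $1<\alpha<2$ one has $p_m(0)<0$, so this matrix is indefinite when $G$ is singular. Lemma~\ref{lem:sample} covers that case at no extra cost.
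\end{remark}

The restriction $\alpha\ge\alpha_*$ in (ii) cannot be relaxed. The next proposition is proved in the appendix and is not used in the proof of either theorem.

\begin{proposition}\label{prop:false}
For every $0<\alpha<\alpha_*$ there are $\epsilon$, $\delta$ and a singular normalized kernel matrix $G$ for which \eqref{eq:goal} fails with $p=p_m$ and $m=\lceil\alpha+(nC)^{1/\alpha}\rceil$.
\end{proposition}

\subsection{Chebyshev Series Approximation}
Let $q_m(x)=c_0/2+\sum_{k=1}^mc_kT_k(2x-1)$ be the truncated Chebyshev series of $x^\alpha$ on $[0,1]$, where $T_k(\cos\theta)=\cos k\theta$. Its coefficients are again binomial coefficients:
\begin{equation}\label{eq:coeff}
c_k=\frac2\pi\int_0^\pi\cos^{2\alpha}(\theta/2)\cos k\theta\dif\theta=2^{1-2\alpha}\binom{2\alpha}{\alpha+k}.
\end{equation}
This is Cauchy's cosine integral \cite[5.12.5]{dlmf}. The duplication formula $2^{1-2\alpha}\Gamma(2\alpha)=\Gamma(\alpha)\Gamma(\alpha+\frac12)/\sqrt\pi$ \cite[5.5.5]{dlmf} turns it into the expression by which \cite{gong} defines $c_k$. Put
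\[
C'=\frac{\Gamma(\alpha)\Gamma(\alpha+\frac12)}{\epsilon\pi^{3/2}}=\frac{2^{1-2\alpha}\Gamma(2\alpha)}{\epsilon\pi}.
\]

\begin{theorem}\label{th:cheb}
Algorithm~\ref{alg} with $p=q_m$ satisfies \eqref{eq:goal} whenever
\[
m\ge\alpha+\begin{cases}
\sqrt\kappa\,(C')^{1/(2\alpha)}&\text{if }\lambda_{\min}>0,\\
(nC')^{1/(2\alpha)}&\text{if }\lambda_{\min}=0.
\end{cases}
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:tail} with $a=2\alpha$, $u=m-\alpha$ and $x=0$ gives $\sum_{k>m}|c_k|\le\epsilon C'/u^{2\alpha}$. Since $|T_k|\le1$ and $x^\alpha$ is continuous, the series converges uniformly to $x^\alpha$, and $|q_m(x_j)-x_j^\alpha|\le\epsilon C'/u^{2\alpha}$. This is at most $\epsilon\kappa^{-\alpha}\le\epsilon x_j^\alpha$ in the first case, and at most $\epsilon/n$ in the second. In both cases $D\le\epsilon$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{remark}
Theorem~\ref{th:cheb} is \cite[Theorem~3]{gong} with no added restriction. We use the estimator as the text and proof of \cite{gong} define it. Clenshaw's recurrence in the pseudocode there computes this estimator once the extra term $c_0\g_i^\top\g_i/4$ is omitted.
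\end{remark}

\section{Conclusion}
The Taylor and Chebyshev guarantees for matrix-based R\'enyi's entropy come from the single integral $\int_0^\infty v^ae^{-uv}(v+x)^{-1}\dif v$. Dropping $v$ from the denominator gives the Lambert $W$ degree, and dropping $x$ gives the other three. This proves the published statements with their constants, except for the rank-deficient Taylor statement at orders $\alpha<\alpha_*$. That statement is false, and the same argument gives a corrected degree.

\appendix[Proof of Proposition~\ref{prop:false}]
Let $b=\sigma/\alpha>b_*$ and $h=(1-3\epsilon)^{-1}-1-b\epsilon$. As $\epsilon\to0$, we have $h/\epsilon\to3-b<1/\sqrt2$. Fix $\epsilon$ so small that $h<\tau$.

Let $Y_r$ denote an average of $r$ independent squared standard Gaussians. Cram\'er's theorem \cite[Theorem~2.2.3]{dembo} gives
\[
\lim_{r\to\infty}\frac1r\ln\mathbb P\{Y_r>1+\tau\}=-\frac{\tau-\ln(1+\tau)}2>-\frac{\tau^2}4=-\frac{\epsilon^2}8 .
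\]
Fix $r$ so large that $\mathbb P\{Y_r>1+\tau\}>2e^{-r\epsilon^2/8}$, and set $\delta=2e^{-r\epsilon^2/8}$. Then $\delta<1$ and $s=r$.

Let all entries of $G$ equal $1/n$. This is the normalized Gaussian kernel matrix of $n$ identical samples. Its eigenvalues are $1,0,\dots,0$, so $Z=1$. Since $p_m(1)=1$, the estimate $Q(p_m(A))$ is distributed as
\[
Y_s+(n-1)\,p_m(0)\,Y'_{s(n-1)},
\]
where $Y'_{s(n-1)}$ is a copy of $Y_{s(n-1)}$ independent of $Y_s$. Because $\alpha<1$, the omitted terms of the binomial series at $x=0$ are all negative. With $u=m-\alpha$, the equality in \eqref{eq:tail} and the Beta integral therefore give
\[
p_m(0)=\sum_{k>m}\left|\binom\alpha k\right|
=\frac\sigma\pi\,\frac{\Gamma(\alpha)\Gamma(u+1)}{\Gamma(u+1+\alpha)}
\sim\frac{\sigma\Gamma(\alpha)}{\pi u^\alpha}\qquad(u\to\infty).
\]
Now let $n\to\infty$. Then $u^\alpha\sim nC$, so $(n-1)p_m(0)\to b\epsilon$. By the law of large numbers, $Q(p_m(A))$ converges in distribution to $Y_s+b\epsilon$. Hence
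\[
\mathbb P\bigl\{Q(p_m(A))>(1-3\epsilon)^{-1}\bigr\}\longrightarrow\mathbb P\{Y_s>1+h\}\ge\mathbb P\{Y_s>1+\tau\}>\delta ,
\]
and \eqref{eq:goal} fails for all large $n$.\hfill$\square$

\end{document}
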